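\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Feature Hashing Tradeoff over All Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse random projection preserves the norm of a vector more reliably when the vector has a small $\ell_\infty$-to-$\ell_2$ ratio. Jagadeesan (NeurIPS '19) found the largest ratio tolerated by one construction, the uniform sparse Johnson--Lindenstrauss (JL) transform, in terms of the dimension $m$, error $\eps$, failure probability $\delta$ and sparsity $s$. Her theorem leaves open whether other sparse matrices do better.

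We answer this question for all distributions with $s$ nonzero entries per column on average, allowing arbitrary entries and arbitrary dependence. The answer changes at $m=\Theta(\eps^{-2}/(\delta\ln 2s))$. Below this dimension, we prove that sparse JL is optimal up to a constant factor. The exception is a range of large $s$ in which sparse JL already tolerates ratio $\Omega(\ln^{-1/4}(1/\eps))$. Above this dimension, provided that $m=\Omega(\eps^{-2}\ln(1/\delta))$, a new construction preserves the norm of every vector, whereas sparse JL remains limited to ratio $O(\sqrt{\eps s})$ until $m=\Theta(\eps^{-2}/\delta)$. We also settle Jagadeesan's question about the block construction.
\end{abstract}

\section{Introduction}
Feature hashing \cite{Weinberger} compresses a feature vector in $\R^n$ by adding each coordinate, with a random sign, to one of $m$ random buckets. Its appeal is that each nonzero feature costs a single operation. Spending $s$ operations per feature buys more accuracy. This paper asks how much accuracy the best linear scheme with that budget can have.

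\subsection*{Sparse Random Projections}
We say that a distribution $\cA$ over $m\times n$ matrices is \emph{accurate} on a set $S\subseteq\R^n$ if\footnote{Stating \eqref{eq:JL} for norms instead of squared norms changes $\eps$ by a constant factor. The proofs in \cite{Jag} also work with squared norms.}
\begin{equation}\label{eq:JL}
\PP_{A\sim\cA}\Big[\,\big|\norm{Ax}_2^2-\norm{x}_2^2\big|>\eps\norm{x}_2^2\,\Big]\le\delta\qquad\text{for every }x\in S.
\end{equation}
Write $p=\ln(1/\delta)$. The JL lemma \cite{JL} gives accuracy on all of $\R^n$ with $m=O(\eps^{-2}p)$, and no smaller order is possible.

\begin{theorem}[\cite{JW,KMN}]\label{thm:dim}
For small enough $\eps$ and $\delta$, a distribution that is accurate on $\R^n$ has $m=\Omega(\min(n,\eps^{-2}p))$.
\end{theorem}

The sparse JL distributions of Kane and Nelson \cite{KN}, defined in Section~\ref{sec:prelim}, reach this dimension with $s=O(p/\eps)$ nonzero entries per column. Cohen \cite{Cohen} showed how to lower $s$ by raising $m$. Feature hashing is the case $s=1$.

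\subsection*{The Tradeoff for Feature Vectors}
Much smaller sparsity suffices on $S_v=\{x:\norm{x}_\infty\le v\norm{x}_2\}$. For a family $\cA=(\cA_n)_{n\ge1}$ of distributions over $m\times n$ matrices, let $v_\cA$ be the supremum of all $v\in[0,1]$ such that every $\cA_n$ is accurate on $S_v$. Freksen, Kamma and Larsen \cite{FKL} determined $v_\cA$ for feature hashing, and Jagadeesan \cite{Jag} extended their result to general $s$. To state her theorem, put
\[
L=\ln\frac{\eps^2m}{p},\qquad \ell=\ln\frac{\eps m}{p},\qquad
f_1=\sqrt{\eps s}\;\frac{\ell}{p},\qquad f_2=\sqrt{\frac{\eps sL}{p}},\qquad s_1=\frac{p}{\eps\ell}.
\]
Throughout, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one. We always assume that $\eps,\delta\le c$ and that $s$ is an integer with $1\le s\le m/e$.

\begin{theorem}[\cite{Jag}]\label{thm:jag}
Let $\cA$ be a family of sparse JL distributions. If $m\ge2\eps^{-2}/\delta$, then $v_\cA=1$. If $C\eps^{-2}p\le m<2\eps^{-2}/\delta$, then
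\[
v_\cA=\Omega(\min(1,f_1,f_2)),\qquad\text{and}\qquad v_\cA=\Omega(\min(1,f_2))\ \text{ when }s\ge Cs_1.
\]
For the \emph{uniform} sparse JL distribution and $m\le\eps^{-2}e^{cp}$, the second bound is tight, and so is the first when $s\le cs_1$.\footnote{This is Theorem~1.5 of \cite{Jag}. The lower bounds are proved for all $m<2\eps^{-2}/\delta$ in Lemma~3.1 and Appendix~H.1 there. The boundary $s=\Theta(s_1)$ appears there in the form $m=s\,e^{\Theta(\max(1,p/(\eps s)))}$.}
\end{theorem}

Later work has continued to study the Kane--Nelson construction. It gives more explicit numerical guarantees \cite{STT,Skorski}, weakens the hashing assumptions \cite{HT}, and reduces the sparsity when the input dimension is small \cite{HKLNS}.

\subsection*{Generalizing to Arbitrary Sparse Distributions}
The tightness in Theorem~\ref{thm:jag} concerns a single distribution. Whether it holds even for the block construction is posed as a question in \cite{Jag}. A designer could also use unequal weights, correlated signs, supports taken from a code, or dependent columns, all at the same projection cost. We therefore call a distribution \emph{$s$-sparse} if its expected number of nonzero entries is at most $sn$, and we define
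\[
v^*=v^*(m,\eps,\delta,s)=\sup\{v_\cA:\ \cA\text{ is a family of $s$-sparse distributions}\}.
\]
This class also contains matrices with independent sparse entries \cite{Achlioptas,LHC}.

The closest earlier result for unrestricted matrices is the sparsity lower bound $\Omega(s_1)$ of Nelson and Nguyen \cite{NN}, which was extended to low-dimensional inputs in \cite{HKLNS}. It concerns accuracy on all of $\R^n$. Combined with the coordinate replication of \cite{DKS}, it gives $v_\cA=O(\sqrt{\eps s\ell/p})$ when $\delta\le m^{-3}$ and every column has at most $s$ nonzero entries. This exceeds $f_1$ by the factor $\sqrt{p/\ell}$ and $f_2$ by the factor $\sqrt{\ell/L}$, so it does not show that feature hashing is optimal even for $s=1$. For the related problem of embedding $d$-dimensional subspaces, Li and Liu \cite{LL} proved that $s=1$ requires $m=\Omega(d^2\eps^{-2}/\delta)$.

\subsection*{Main Results}
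Define the interval $I$ and the sparsity level $s_2$ by
\[
I=\Big[\,C\eps^{-2}p,\ \frac{c\,\eps^{-2}}{\delta\ln 2s}\,\Big],\qquad s_2=\frac{p}{\eps\sqrt{L\min(p,\ell)}}.
\]
For $m\in I$ we have $1\le L\le\min(p,\ell)$, and hence $s_2\ge\max(s_1,1/\eps)$.

\begin{theorem}\label{thm:main}
The best tradeoff over all $s$-sparse distributions satisfies
\[
v^*(m,\eps,\delta,s)=
\begin{cases}
1 & \text{if } m\ge C\eps^{-2}\big(p+\frac{1}{\delta\ln 2s}\big),\\[2pt]
\Theta(f_2) & \text{if } m\in I\text{ and } Cs_1\le s\le cs_2,\\[2pt]
\Theta(\min(f_1,f_2)) & \text{if } m\in I\text{ and } s\le cs_1,\\[2pt]
0 & \text{if } m\le c\eps^{-2}p.
\end{cases}
\]
The first case is attained by the mixed block distribution of Section~\ref{sec:prelim}, which has at most $s$ nonzero entries in every column. The upper bounds in the two middle cases hold for each individual $n\ge m^4/\delta$.
\end{theorem}

Theorem~\ref{thm:main} improves Theorem~\ref{thm:jag} in three ways. First, the upper bounds now hold for every $s$-sparse distribution. Second, the value $1$ is reached earlier, because the term $\eps^{-2}/\delta$ is divided by $\ln 2s$. Third, Theorem~\ref{thm:jag} has no upper bound on the range $\eps^{-2}\delta^{-c}<m<2\eps^{-2}\delta^{-1}$, while we locate the jump to $1$ within a constant factor. As a consequence, for every $s\le c/\eps$ the least dimension of an $s$-sparse distribution that is accurate on all vectors is
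\[
\Theta\Big(\eps^{-2}\ln\frac1\delta+\frac{\eps^{-2}}{\delta\ln 2s}\Big);
\]
see Corollary~\ref{cor:dim}.

For $m\in I$ and $s>cs_2$ we do not, in general, determine $v^*$ up to a constant. Away from the boundary $s=\Theta(s_1)$, the remaining uncertainty is a factor $O(\ln^{1/4}(1/\eps))$, as explained in Appendix~\ref{app:discussion}. For sparse JL distributions the restriction $s\le cs_2$ is not needed.

\begin{theorem}\label{thm:sjl}
Let $C\eps^{-2}p\le m\le c\eps^{-2}/\delta$, and let $\cA$ be any family of sparse JL distributions. Then $v_\cA=O(f_2)$. Moreover, $v_\cA=\Theta(\min(f_1,f_2))$ if $s\le cs_1$, and $v_\cA=\Theta(\min(1,f_2))$ if $s\ge Cs_1$.
\end{theorem}

This answers the question about the block construction. It also shows that the first case of Theorem~\ref{thm:main} cannot come from a better analysis of sparse JL. When $C\eps^{-2}(p+1/(\delta\ln2s))\le m\le c\eps^{-2}/\delta$, every sparse JL family has $v_\cA=O(\sqrt{\eps s})$, while the mixed block family has $v_\cA=1$.

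\subsection{Preliminaries}\label{sec:prelim}
In a \textbf{sparse JL distribution} \cite{KN,Jag}, the columns are independent. The support $S$ of each column has exactly $s$ elements and satisfies $\PP[R\subseteq S]\le(s/m)^{|R|}$ for all $R\subseteq[m]$. Given the supports, the nonzero entries are independent and uniform on $\{\pm1/\sqrt s\}$. In the \textbf{uniform} distribution, $S$ is a uniformly random $s$-set. In the \textbf{block} distribution, the rows form $s$ blocks of size $\lfloor m/s\rfloor$, and $S$ takes one uniformly random row from each block, independently. Leftover rows are zero; once they are discarded, this is a sparse JL distribution.

The \textbf{mixed block distribution} chooses $d$ uniformly among the powers of two in $[1,s]$. It then draws the whole matrix from the block distribution with sparsity $d$.

We write $f\lesssim g$ for $f=O(g)$. In our proofs the implied constants are absolute and do not depend on $c$ and $C$, which are fixed last. An unmarked norm is Euclidean. We abbreviate
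\[
\mu=\eps^2m=pe^L,\qquad u=\eps s,\qquad h=p/L,
\]
so that $f_2^2=u/h$ and $\ell=L+\ln(1/\eps)$.

\subsection{Proof Techniques}
The upper bounds in \cite{FKL,Jag} apply the Paley--Zygmund inequality to two high moments of the error. For an arbitrary distribution this is not available, since the moments can be dominated by events of probability below $\delta$. We instead test the matrix on flat vectors with random supports and signs. The use of such vectors, at several dyadic support sizes, follows the lower bounds for subspace embeddings in \cite{NNose,LL}.

The two obstructions that we exhibit are the ones known for hashing \cite{KN,FKL,Jag}. The bound $f_1$ comes from many features landing in one row. We find such a row by pigeonholing on the sizes of the entries, as in \cite{NN}. The bound $f_2$ comes from many collisions between pairs of features. Here the difficulty is that collisions in different rows may cancel. Our main tool is a sparse version of the Welch bound \cite{Welch}. It shows that a constant fraction of Welch's lower bound is already carried by inner products of size $\Omega(1/s)$. We turn one large inner product into many with the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

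These inner products can be spread over $\Theta(\ln2s)$ dyadic scales, which is the source of the factor $\ln 2s$. The mixed block distribution exploits the same freedom. A pair of coordinates contributes substantially to the failure probability only when $|x_ix_j|$ is of order $\eps d$, and a random $d$ makes this unlikely.

Section~\ref{sec:sketch} states the estimates on inner products, and Section~\ref{sec:main} derives the main results. The lemmas are proved in the appendices.

\section{Sketch of Bounding Inner Products of Random Columns}\label{sec:sketch}
In this section $m\ge C\eps^{-2}p$ and $n\ge m^4/\delta$. We fix an integer $1\le N\le m^2/2$ and an $s$-sparse distribution that is accurate on $S_{1/\sqrt N}$.

Draw $A$ from this distribution and let $G=A^{\top}A$. Given $A$, let $a_1,a_1',a_2,a_2',\dots$ be independent vectors, each a uniformly random column of $A$ multiplied by a random sign. Put
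\[
Y_w=a_1+\dots+a_w,\qquad Y'_w=a'_1+\dots+a'_w.
\]
We write $\PP_A$ for probability conditional on $A$. If $w\le m^2$, the column indices in $Y_w$ are distinct except with probability $w^2/n\le\delta$. When they are distinct, $Y_w=Ax$ for a vector $x\in\{0,\pm1\}^n$ that has $w$ nonzero entries and is independent of $A$. Therefore
\begin{equation}\label{eq:flat}
\PP\big[\,|\norm{Y_w}^2-w|>\eps w\,\big]\le2\delta\qquad(N\le w\le m^2).
\end{equation}

\subsection{Accuracy makes large inner products rare}
By adding further random columns, we can extend \eqref{eq:flat} to short sums.

\begin{lemma}\label{lem:basic}
For every integer $1\le w\le m^2/2$,
\[
\text{\rm(a)}\ \ \PP\big[\ip{Y_w}{Y'_w}>\eps\max(w,N)\big]\le16\delta,\qquad
\text{\rm(b)}\ \ \PP\big[\,|\norm{Y_w}^2-w|>\eps(w+2N)\big]\le6\delta.
\]
\end{lemma}

Part (a) implies tail bounds at much smaller thresholds.

\begin{lemma}\label{lem:amp}
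Let $b,w$ be positive integers with $bw\le m^2/2$, and let $b^2\theta>\eps\max(bw,N)$. Then
\[
\PP\big[\ip{Y_w}{Y'_w}\ge\theta\big]\le(16\delta)^{1/b^2}.
\]
\end{lemma}

Part (b) controls the column norms, even though the standard basis vectors need not lie in $S_{1/\sqrt N}$. Call a column \emph{typical} if its squared norm is in $[1/4,4]$ and it has at most $8s$ nonzero entries. Call $A$ \emph{good} if at least $n/2$ of its columns are typical.

\begin{lemma}\label{lem:good}
If $\eps N\le p/100$, then $A$ is good with probability at least $1/2$.
\end{lemma}

\subsection{Sparsity makes large inner products common}
The next lemma is the sparse Welch bound. It applies to any real matrix.

\begin{lemma}\label{lem:welch}
Let $W$ have at most $D$ rows and at most $z$ nonzero entries, and let $\norm{W}_F^2\ge F>0$. Then $Q=W^{\top}W$ satisfies
\[
\sum_{i,j}Q_{ij}^2\,\mathbf 1\Big[|Q_{ij}|\ge\frac{F}{4z}\Big]\ge\frac{F^2}{16D}.
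\]
\end{lemma}

For an integer $1\le q\le s$, define the threshold and the set of levels
\[
\tau_q=\frac{q}{400s},\qquad T_q=\{2^j\tau_q:\ j=0,1,2,\dots\}\cap(0,4].
\]
As in Welch's work, passing to tensor powers gives higher moments.

\begin{lemma}\label{lem:tensor}
For every set $U$ of typical columns and every integer $1\le q\le s$,
\[
\sum_{i,j\in U}G_{ij}^{2q}\,\mathbf 1\big[|G_{ij}|\ge\tau_q\big]\ge|U|^2\Big(\frac{q}{1400m}\Big)^q.
\]
\end{lemma}

When $s$ is small, a single pair of columns has a large inner product too rarely to be useful. We then use all $w^2$ pairs in $\ip{Y_w}{Y'_w}$, after arranging that no column takes part in too many large inner products.

\begin{lemma}\label{lem:groups}
Let $A$ be good. For each $\theta\in T_1$, let $w_\theta$ be an integer with $1\le w_\theta\le\theta\sqrt m$. Then
\[
\sum_{\theta\in T_1}\frac{\theta^2}{w_\theta^2}\,\PP_A\big[\ip{Y_{w_\theta}}{Y'_{w_\theta}}\ge\theta\big]\gtrsim\frac1m.
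\]
\end{lemma}

\section{Proof of Main Results from Inner Product Bounds}\label{sec:main}
The estimates of Section~\ref{sec:sketch} lead to the following two bounds. In both, $m\ge C\eps^{-2}p$ and $n\ge m^4/\delta$, and we are given an $s$-sparse distribution over $m\times n$ matrices that is accurate on $S_v$, where $v\le1$.

\begin{lemma}\label{lem:f1}
There is an absolute constant $c_1>0$ such that if $\ell\le c_1p$ and $s\le cs_1$, then $v\lesssim f_1$.
\end{lemma}

\begin{lemma}\label{lem:f2}
We have $v\lesssim f_2$ in each of the following situations:
\begin{enumerate}
\item[\rm(a)] $\mu\le c/(\delta\ln2s)$ and $s\le cs_2$;
\item[\rm(b)] $\mu\le c/\delta$ and the distribution is a sparse JL distribution.
\end{enumerate}
\end{lemma}

The new construction has the following guarantee.

\begin{lemma}\label{lem:mixed}
Let $\mu\ge1$, and draw $A$ from the mixed block distribution. For every $n$ and every unit vector $x\in\R^n$,
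\[
\PP\big[\,|\norm{Ax}^2-1|>\eps\,\big]\lesssim\frac{1}{\mu\ln2s}+e^{-\Omega(\mu)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu\ge C(p+1/(\delta\ln2s))$, the failure probability in Lemma~\ref{lem:mixed} is at most $\delta$. This proves the first case.

In the two middle cases $s\le cs_2$, so $f_2\le1$. The lower bounds on $v^*$ then follow from Theorem~\ref{thm:jag}, and Lemma~\ref{lem:f2}(a) gives $v^*\lesssim f_2$. Now let $s\le cs_1$. If $\ell\le c_1p$, Lemma~\ref{lem:f1} gives $v^*\lesssim f_1$. If $\ell>c_1p$, then $f_1\ge c_1\sqrt{\eps s}\ge c_1f_2$ because $L\le p$, so again $v^*\lesssim f_1$.

For the last case, suppose that $v^*>0$. Then some family is accurate on $S_{1/\sqrt N}$ for some integer $N$. Following \cite{DKS}, map $\R^{n'}$ into $\R^{Nn'}$ by repeating each coordinate $N$ times and dividing by $\sqrt N$. This linear isometry has its image in $S_{1/\sqrt N}$. Composing it with the family gives a distribution that is accurate on $\R^{n'}$, for every $n'$. Theorem~\ref{thm:dim} now forces $m>c\eps^{-2}p$.
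\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sjl}]
Theorem~\ref{thm:jag} gives the lower bounds, and Lemma~\ref{lem:f2}(b) gives $v_\cA\lesssim f_2$. For $s\le cs_1$, the bound $v_\cA\lesssim f_1$ follows from Lemma~\ref{lem:f1} exactly as above.
\end{proof}

\newpage
\appendix
\begin{center}{\Large\bf APPENDIX}\end{center}

Appendix~\ref{app:discussion} derives the optimal dimension at low sparsity and describes what remains open. Appendices~\ref{app:sampling} and~\ref{app:welch} prove the lemmas of Section~\ref{sec:sketch}. Appendices~\ref{app:f1}, \ref{app:f2} and~\ref{app:mixed} prove the three lemmas of Section~\ref{sec:main}. Since $\delta\le c$, we use $72\delta\le e^{-p/2}$ without comment.

\section{Discussion of the Results}\label{app:discussion}

\begin{corollary}\label{cor:dim}
Let $s\le c/\eps$. The least $m$ such that, for every $n$, some $s$-sparse distribution is accurate on $\R^n$ is $\Theta\big(\eps^{-2}(p+1/(\delta\ln2s))\big)$.
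\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:mixed}. If $c/(\delta\ln2s)\le2Cp$, necessity follows from Theorem~\ref{thm:dim}. Otherwise, let $m$ be the largest integer in $I$. Since $s\le c/\eps\le cs_2$, Lemma~\ref{lem:f2}(a) gives $v^*\lesssim f_2\le\sqrt{\eps s}\le\sqrt c$, so $v^*<1$. Smaller dimensions fail as well, because one can append zero rows.
\end{proof}

Theorem~\ref{thm:main} leaves constant-factor windows around the endpoints of $I$ and around $s=s_1$, where the formula for $v^*$ changes abruptly. The only other parameters it omits have $m\in I$ and $s\ge\max(Cs_1,cs_2)$. There, Theorem~\ref{thm:jag} gives
\[
1\ \ge\ v^*\ =\ \Omega(\min(1,f_2))\ =\ \Omega\bigg(\Big(\frac{L}{\min(p,\ell)}\Big)^{1/4}\bigg)\ =\ \Omega\big(\ln^{-1/4}(1/\eps)\big).
\]
So sparse JL is within a factor $O(\ln^{1/4}(1/\eps))$ of optimal in this range. It is within a constant factor if $\eps$ is fixed or if $m\ge\eps^{-2.01}p$, since then $\ell=O(L)$. We do not determine the order of $v^*$ in the rest of this range. We have also not optimized the condition $n\ge m^4/\delta$.

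\section{Proofs of Lemmas~\ref{lem:basic}, \ref{lem:amp} and~\ref{lem:good}}\label{app:sampling}
We will use the following fact several times. If $y,y'$ are fixed vectors and $V,V'$ are independent symmetric random vectors, then
\begin{equation}\label{eq:pad}
\PP\big[\ip{y+V}{y'+V'}\ge\ip{y}{y'}\big]\ge1/4.
\end{equation}
Indeed, $\ip{V}{y'}\ge0$ with probability at least $1/2$. Given $V$, we also have $\ip{y+V}{V'}\ge0$ with probability at least $1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $k=\max(w,N)$. Each of $Y_k\pm Y'_k$ is distributed as $Y_{2k}$. By \eqref{eq:flat},
\[
4\ip{Y_k}{Y'_k}=\norm{Y_k+Y'_k}^2-\norm{Y_k-Y'_k}^2\le4\eps k
\]
except with probability $4\delta$. Given $A$, $Y_w$ and $Y'_w$, inequality \eqref{eq:pad} shows that $\ip{Y_k}{Y'_k}\ge\ip{Y_w}{Y'_w}$ with probability at least $1/4$. This proves (a). For (b), apply \eqref{eq:flat} to the three terms on the right of
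\[
2\norm{Y_w}^2=\norm{Y_w+Y'_N}^2+\norm{Y_w-Y'_N}^2-2\norm{Y'_N}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Condition on $A$. Let $\chi(y,y')=\mathbf 1[\ip{y}{y'}\ge\theta]$ and $\rho(A)=\PP_A[\ip{Y_w}{Y'_w}\ge\theta]$. Write $Y_{bw}=V_1+\dots+V_b$ and $Y'_{bw}=V'_1+\dots+V'_b$, where the summands are independent copies of $Y_w$. Two applications of Jensen's inequality give
\[
\E\prod_{i,j\le b}\chi(V_i,V'_j)
=\E_{V_1,\dots,V_b}\Big(\E_{V'_1}\prod_{i\le b}\chi(V_i,V'_1)\Big)^{b}
\ge\Big(\E_{V'_1}\big(\E_{V_1}\chi(V_1,V'_1)\big)^b\Big)^{b}\ge\rho(A)^{b^2}.
\]
When the product equals $1$, we have $\ip{Y_{bw}}{Y'_{bw}}\ge b^2\theta>\eps\max(bw,N)$. Averaging over $A$ and using Lemma~\ref{lem:basic}(a), we obtain $(\E\rho(A))^{b^2}\le\E[\rho(A)^{b^2}]\le16\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Take $w=\lfloor p/10\rfloor$. Then $\eps(w+2N)\le w/2$, so Lemma~\ref{lem:basic}(b) gives $w/2\le\norm{Y_w}^2\le3w/2$ except with probability $6\delta$. Let $\alpha$ and $\beta$ be the fractions of columns of $A$ with squared norm below $1/4$ and above $4$, respectively.

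Condition on $A$ and the $w$ column indices, leaving only the signs random. Then $\E\norm{Y_w}^2=\sum_i\norm{a_i}^2$, and expanding the fourth power gives $\E\norm{Y_w}^4\le3(\E\norm{Y_w}^2)^2$. If all $w$ squared norms are below $1/4$, Markov's inequality gives $\norm{Y_w}^2<w/2$ with probability at least $1/2$. If all are above $4$, the Paley--Zygmund inequality gives $\norm{Y_w}^2>2w$ with probability at least $1/12$.

It follows that $\E\alpha^w$ and $\E\beta^w$ are at most $72\delta\le e^{-p/2}$. Hence $\E\alpha$ and $\E\beta$ are at most $e^{-5}$. The expected fraction of columns with more than $8s$ nonzero entries is at most $1/8$. The expected fraction of atypical columns is therefore below $1/4$, and Markov's inequality finishes the proof.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:welch}, \ref{lem:tensor} and~\ref{lem:groups}}\label{app:welch}

\begin{proof}[Proof of Lemma~\ref{lem:welch}]
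Let row $W_r$ have squared norm $\omega_r$ and $z_r$ nonzero entries. Let $R$ be the set of rows with $\omega_r\ge Fz_r/(2z)$. The other rows have total squared norm at most $F/2$, so $\sum_{r\in R}\omega_r\ge F/2$. Put $H=\sum_{r\in R}W_r^{\top}W_r$. By Cauchy--Schwarz,
\[
\norm{H}_F^2=\sum_{r,r'\in R}\ip{W_r}{W_{r'}}^2\ge\sum_{r\in R}\omega_r^2\ge\frac{F^2}{4D}
\]
and
\[
\sum_{i,j}|H_{ij}|\le\sum_{r\in R}\norm{W_r}_1^2\le\sum_{r\in R}z_r\omega_r\le\frac{2z}{F}\sum_{r\in R}\omega_r^2\le\frac{2z}{F}\norm{H}_F^2.
\]
Both $H$ and $Q-H$ are positive semidefinite, so $\sum_{i,j}Q_{ij}H_{ij}\ge\norm{H}_F^2$. The terms with $|Q_{ij}|<F/(4z)$ contribute at most $\norm{H}_F^2/2$ to this sum. By Cauchy--Schwarz, the squares of the remaining entries of $Q$ sum to at least $\norm{H}_F^2/4\ge F^2/(16D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
For $y\in\R^m$, let $\phi(y)$ list the monomials of degree $q$ in the coordinates of $y$, each multiplied by the square root of its multinomial coefficient. Then $\ip{\phi(y)}{\phi(y')}=\ip{y}{y'}^q$. The dimension of $\phi(y)$ is $\binom{m+q-1}{q}\le(2em/q)^q$. If $y$ is typical, then $\norm{\phi(y)}^2\ge4^{-q}$, and $\phi(y)$ has at most $\binom{8s+q-1}{q}\le(9es/q)^q$ nonzero entries.

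Apply Lemma~\ref{lem:welch} to the images of the columns in $U$, with $F=|U|4^{-q}$, $z=|U|(9es/q)^q$ and $D=(2em/q)^q$. The claim follows from
\[
\frac{F}{4z}\ge\Big(\frac{q}{144es}\Big)^q\ge\tau_q^q,\qquad
\frac{F^2}{16D}\ge|U|^2\Big(\frac{q}{512em}\Big)^q\ge|U|^2\Big(\frac{q}{1400m}\Big)^q.\qedhere
\]
\end{proof}

For Lemma~\ref{lem:groups} we need a second moment estimate. Let $\iota_1,\dots,\iota_w,\iota'_1,\dots,\iota'_w$ be i.i.d., and let $\sim$ be a symmetric relation. Put $\rho=\PP[\iota_1\sim\iota'_1]$, and suppose that $\PP[\iota_1\sim\iota'_1\mid\iota_1]\le w^{-2}$ always. The number $X$ of pairs $(k,k')$ with $\iota_k\sim\iota'_{k'}$ has $\E X=w^2\rho$. Separating equal, overlapping and disjoint pairs gives $\E X^2\le w^2\rho+2w\rho+w^4\rho^2\le4w^2\rho$. By Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\PP[X>0]\ge w^2\rho/4.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
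Call an ordered pair $(i,j)$ of typical columns \emph{eligible} if $|G_{ij}|\ge\tau_1$; we allow $i=j$. Let $\Gamma$ be a maximal symmetric set of eligible pairs such that every $i$ has \emph{load} $\sum_{j:(i,j)\in\Gamma}G_{ij}^2$ at most $n/m$. We claim that
\begin{equation}\label{eq:load}
\sum_{(i,j)\in\Gamma}G_{ij}^2\gtrsim n^2/m.
\end{equation}
Let $U$ be the set of typical columns with load at most $n/(2m)$. If $|U|<n/4$, then at least $n/4$ columns have larger load, which gives \eqref{eq:load}. Suppose that $|U|\ge n/4$. Eligible pairs satisfy $G_{ij}^2\le16\le n/(2m)$, so by maximality $\Gamma$ contains every eligible pair in $U\times U$. Now Lemma~\ref{lem:tensor} with $q=1$ gives \eqref{eq:load}.

For $\theta\in T_1$, let $\Gamma_\theta$ be the set of pairs in $\Gamma$ with $|G_{ij}|\ge\theta$, and let $\rho_\theta=|\Gamma_\theta|/n^2$. Every pair in $\Gamma$ has $|G_{ij}|\in[\theta,2\theta)$ for some $\theta\in T_1$. So \eqref{eq:load} implies $\sum_\theta\theta^2\rho_\theta\gtrsim1/m$.

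By the load constraint, each $i$ has at most $n/(m\theta^2)\le n/w_\theta^2$ partners in $\Gamma_\theta$. We may therefore apply \eqref{eq:second} to the column indices of $Y_{w_\theta}$ and $Y'_{w_\theta}$. With probability at least $w_\theta^2\rho_\theta/4$, some pair of them, one from each sum, lies in $\Gamma_\theta$. Condition on the indices and fix such a pair. Its signs make its inner product at least $\theta$ with probability $1/2$. Applying \eqref{eq:pad} to the other summands, we obtain
\[
\PP_A\big[\ip{Y_{w_\theta}}{Y'_{w_\theta}}\ge\theta\big]\ge w_\theta^2\rho_\theta/32.
\]
Multiply by $\theta^2/w_\theta^2$ and sum over $\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:f1}}\label{app:f1}
The constant $c_1\le1/8$ is fixed below. Put
\[
t=\lfloor c_1p/\ell\rfloor\ge\frac{c_1p}{2\ell},\qquad N=\Big\lfloor\frac{t^2}{64\eps s}\Big\rfloor.
\]
Since $\eps s\le cp/\ell$, taking $c\le c_1/128$ gives $N\ge t\ge1$, and hence $N\ge t^2/(128\eps s)$. Also $N\le m^2/2$. It suffices to prove that $v<1/\sqrt N$. Suppose otherwise, so that Section~\ref{sec:sketch} applies.

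By Markov's inequality, \eqref{eq:flat} and Lemma~\ref{lem:basic}(a), there is a matrix $A$ with at most $4sn$ nonzero entries such that
\begin{equation}\label{eq:fixA}
\PP_A\big[\,|\norm{Y_N}^2-N|>\eps N\big]\le8\delta,\qquad \PP_A\big[\ip{Y_N}{Y'_N}>\eps N\big]\le64\delta.
\end{equation}
We fix this $A$ for the rest of the proof.

\paragraph{Finding a row with many large entries.}
Condition on the column indices. If some summand of $Y_N$ has squared norm above $2N$, then by symmetry so does $Y_N$ with probability at least $1/2$. By \eqref{eq:fixA}, such a summand therefore occurs with probability at most $16\delta$. The vectors $\tilde a_i=a_i\mathbf 1[\norm{a_i}^2\le2N]$ are independent and symmetric, so
\[
N\,\E\norm{\tilde a_1}^2=\E\norm{\tilde a_1+\dots+\tilde a_N}^2\ge(1-24\delta)(1-\eps)N\ge N/2.
\]
Entries of magnitude below $1/(4\sqrt s)$ contribute at most $1/4$ to $\E\norm{\tilde a_1}^2$. Since $\sum_{j\ge0}2^{-j-3}=1/4$, there is $K=2^j\ge1$ such that, with $\kappa=K/(4\sqrt s)$, the entries of magnitude in $[\kappa,2\kappa)$ contribute at least $1/(8K)$. In particular $\kappa^2\le2N$, which gives $K^2\le t^2/\eps$. Moreover, some row $r$ satisfies
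\[
\gamma:=\PP_A\big[|a_1(r)|\ge\kappa\big]\ge\frac{1}{8K\cdot4\kappa^2m}=\frac{s}{2K^3m}.
\]

\paragraph{Overloading that row.}
Let $M=\lceil t/K\rceil\le t$. Split the $N$ summands into $M$ groups, each of size at least $N/(2t)$. A given group contains a summand with $|a_i(r)|\ge\kappa$ with probability at least
\[
1-e^{-N\gamma/(2t)}\ge1-\exp\Big(-\frac{t}{512K^3\eps m}\Big)\ge\frac{t}{1024K^3\eps m}.
\]
Given indices for which every group contains one, select one from each group. With probability $2^{-M}$, all selected summands are positive in row $r$. Independently, the others have a nonnegative sum in row $r$ with probability at least $1/2$. Since $M\kappa\ge t/(4\sqrt s)\ge2\sqrt{\eps N}$,
\begin{equation}\label{eq:overload}
\PP_A\big[Y_N(r)\ge2\sqrt{\eps N}\big]\ge\frac12\Big(\frac{t}{2048K^3\eps m}\Big)^{M}.
\end{equation}
We have $M\ln K\le t+\ln K\le t+\ln t+\ell\le3t\ell$ and $\ln(\eps m/t)\le\ell+\ln(2\ell/c_1)$. So the negative logarithm of the right side of \eqref{eq:overload} is $O(t\ell\ln(1/c_1))=O(c_1\ln(1/c_1)\,p)$. We fix $c_1$ so that it is at most $p/8$.

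\paragraph{Overloading it twice.}
Let $\mathcal E$ be the event that $Y_N(r)\ge2\sqrt{\eps N}$ and $\norm{Y_N}^2\le2N$, and let $\mathcal E'$ be the same event for $Y'_N$. Each has probability at least $e^{-p/8}-8\delta\ge e^{-p/8}/2$. Given both events, $Y_N$ and $Y'_N$ are still i.i.d. Therefore
\[
\E\big[\ip{Y_N}{Y'_N}\mid\mathcal E,\mathcal E'\big]=\norm{\E[Y_N\mid\mathcal E]}^2\ge4\eps N.
\]
On these events the inner product is at most $2N$, so it exceeds $\eps N$ with conditional probability at least $\eps$. Since $\eps\ge e^{-\ell}\ge e^{-p/8}$, we obtain
\[
\PP_A\big[\ip{Y_N}{Y'_N}>\eps N\big]\ge e^{-3p/8}/4>64\delta.
\]
This contradicts \eqref{eq:fixA}.\qed

\section{Proof of Lemma~\ref{lem:f2}}\label{app:f2}
In both parts $\mu\le1/\delta$, so $1\le L\le p$ and $1\le h\le p$. Let $\Lambda\ge10^8$ be a large absolute constant, and put $\Lambda'=10^{-7}\Lambda$. We prove that $v^2\le2\Lambda u/h=2\Lambda f_2^2$. This is immediate if $h<\Lambda u$. Otherwise put
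\[
N=\Big\lfloor\frac{h}{\Lambda u}\Big\rfloor\ge\frac{h}{2\Lambda u},
\]
and suppose for a contradiction that $v\ge1/\sqrt N$. We have $N\le m$ and
\begin{equation}\label{eq:epsN}
\eps N\le\frac{h}{\Lambda s}\le\frac{p}{100},
\end{equation}
so all the lemmas of Section~\ref{sec:sketch} apply. We first record what Lemma~\ref{lem:amp} gives in two cases.

\subsection{Tail bounds implied by accuracy}\label{app:tails}
\paragraph{Case 1: $u^2\le10^{-8}h$.}
For $\theta=2^j\tau_1\in T_1$, put
\[
b_\theta=\Big\lceil\sqrt{h/2^{j+5}}\,\Big\rceil\le2\sqrt h,\qquad w_\theta=\Big\lfloor\frac{b_\theta\theta}{2\eps}\Big\rfloor.
\]
We have $b_\theta\theta\ge\eps\sqrt{h/32}/(400u)\ge2\eps$, so $w_\theta\ge1$. As $b_\theta^2\le4\mu$, it follows that
\begin{equation}\label{eq:w}
\frac{b_\theta\theta}{4\eps}\le w_\theta\le\theta\sqrt m.
\end{equation}
By \eqref{eq:epsN}, $b_\theta^2\theta\ge h/(12800s)>\eps N$. Also $b_\theta^2\theta>\eps b_\theta w_\theta$ and $b_\theta w_\theta\le8h/\eps\le m$. Thus Lemma~\ref{lem:amp} and \eqref{eq:w} give
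\[
\frac{\theta^2}{w_\theta^2}\,\PP\big[\ip{Y_{w_\theta}}{Y'_{w_\theta}}\ge\theta\big]\le16\eps^2\,b_\theta^{-2}(16\delta)^{1/b_\theta^2}.
\]
If $b_\theta=1$, then $b_\theta^{-2}(16\delta)^{1/b_\theta^2}=16\delta$. If $b_\theta\ge2$, then $b_\theta^2\le h/2^{j+3}$, so $y=p/b_\theta^2$ is at least $2^{j+3}L$. In that case
\[
b_\theta^{-2}(16\delta)^{1/b_\theta^2}\le\frac{ye^{-y/2}}{p}\le\frac{2e^{-y/4}}{p}\le\frac{2e^{-2^{j+1}L}}{p}\le\frac{2e^{-2^jL}}{\mu}.
\]
Combining the two possibilities,
\begin{equation}\label{eq:tail1}
\frac{m\theta^2}{w_\theta^2}\,\PP\big[\ip{Y_{w_\theta}}{Y'_{w_\theta}}\ge\theta\big]\lesssim\mu\delta+e^{-2^jL}\qquad(\theta=2^j\tau_1\in T_1).
\end{equation}

\paragraph{Case 2: $u^2>10^{-8}h$.}
Put $q=\lceil\Lambda u^2/h\rceil$. Since $\Lambda u^2/h\ge1$, $\Lambda u\le h$ and $\mu/h=Le^L$,
\begin{equation}\label{eq:q}
q\le\frac{2\Lambda u^2}{h}\le2u\le s,\qquad 1\le\frac{qm}{s^2}=\frac{q\mu}{u^2}\le2\Lambda Le^L.
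\end{equation}
Let $\lambda=(2\eps/\tau_q)^2=(800u/q)^2$, so that $400^2\le\lambda\le800^2h/(\Lambda q)$. For $\theta=2^j\tau_q$, take $b=\lceil\sqrt{\lambda/2^j}\,\rceil\le m$. Then $b\theta\ge2\eps$, and
\[
b^2\theta\ge\lambda\tau_q=\frac{1600\eps u}{q}\ge\frac{800\eps h}{\Lambda u}>\eps N.
\]
So Lemma~\ref{lem:amp} applies with $w=1$. If $2^j<\lambda$, then $b^2\le4\lambda/2^j$, and hence $p/(2b^2)\ge2^j\Lambda'qL$. Otherwise $b=1$. We conclude that
\begin{equation}\label{eq:tail2}
\PP\big[\ip{a_1}{a'_1}\ge2^j\tau_q\big]\le
\begin{cases}
e^{-2^j\Lambda'qL}&\text{if }2^j<\lambda\text{ (in particular, if $j=0$)},\\
e^{-p/2}&\text{otherwise}.
\end{cases}
\end{equation}

\subsection{Proof of part (a)}
\paragraph{Case 1.}
By \eqref{eq:w} and Lemmas~\ref{lem:good} and~\ref{lem:groups}, the left sides of \eqref{eq:tail1} sum to $\Omega(1)$. Since $|T_1|\lesssim\ln2s$ and $e^L\ge C$, we obtain
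\[
1\lesssim\mu\delta\ln2s+e^{-L}\le c+1/C.
\]
This is false when $c$ is small and $C$ is large.

\paragraph{Case 2.}
The hypothesis $s\le cs_2$ says that $u^2\le c^2h\max(1,p/\ell)$. For $c\le10^{-4}$, the definition of Case~2 forces the maximum to be $p/\ell$. So \eqref{eq:q} gives $q\le\eta p/\ell$, where $\eta=2\Lambda c^2$.

Let $X=\ip{a_1}{a'_1}$, which is a symmetric random variable. Inner products of typical columns have magnitude at most $4$. Lemmas~\ref{lem:good} and~\ref{lem:tensor} therefore give
\[
\E\big[X^{2q}\,\mathbf 1[\tau_q\le|X|\le4]\big]\ge\frac18\Big(\frac{q}{1400m}\Big)^q\ge\Big(\frac{q}{11200m}\Big)^q.
\]
By \eqref{eq:tail2}, the same expectation is at most
\[
\sum_{j:\,2^j\tau_q\in T_q}(2^{j+1}\tau_q)^{2q}\cdot2\big(e^{-p/2}+e^{-2^j\Lambda'qL}\big)\le3\cdot64^qe^{-p/2}+4\big(4\tau_q^2e^{-\Lambda'L}\big)^q.
\]
Here we summed two geometrically dominated series, using $\Lambda'\ge10$. Dividing by the lower bound and using \eqref{eq:q}, we obtain
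\[
1\le3\Big(\frac{10^6m}{q}\Big)^qe^{-p/2}+4\big(\Lambda Le^{L-\Lambda'L}\big)^q.
\]
For large $\Lambda$, the second term is at most $1/3$ for all $L,q\ge1$. For the first term, note that $\ln(m/p)\le2\ell$ and that $y\ln(10^6m/y)$ is increasing on $(0,m]$. Hence
\[
q\ln\frac{10^6m}{q}\le\frac{\eta p}{\ell}\Big(2\ell+\ln\frac{10^6\ell}{\eta}\Big)\le\frac p4
\]
once $c$ is small in terms of $\Lambda$. The first term is then at most $3e^{-p/4}\le1/3$, a contradiction.\qed

\subsection{Proof of part (b)}
Here we sample differently. Each of $a_1,a'_1,a_2,\dots$ is a uniformly random column of a \emph{fresh} draw of the matrix, so these vectors are i.i.d.\ and symmetric. The columns of a sparse JL matrix are independent. Given distinct column indices, $Y_w$ therefore has the same law as before, and \eqref{eq:flat} still holds. The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:amp} go through with the conditioning on $A$ omitted. Hence \eqref{eq:tail1} and \eqref{eq:tail2} remain valid.

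Let $S,S'$ be the supports of $a_1,a'_1$. Put $Z=|S\cap S'|$ and $\zeta=s^2/m$. The definition of a sparse JL distribution gives
\[
\E\Big[\binom Zj\Bigm| S\Big]\le\binom sj\Big(\frac sm\Big)^j\le\frac{\zeta^j}{j!}.
\]
Let $k$ be an integer with $\max(1,\zeta)\le k\le s$. By Cauchy--Schwarz,
\[
\E\binom Zk=\sum_{|R|=k}\PP[R\subseteq S]^2\ge\binom sk^2\Big/\binom mk\ge\Big(\frac{\zeta}{ek}\Big)^k.
\]
Grouping pairs of $k$-subsets by their union gives
\[
\E\Big[\binom Zk^2\Big]\le16^k\sum_{j=k}^{2k}\E\binom Zj\le16^ke^{\zeta}\frac{\zeta^k}{k!}\le\Big(\frac{16e^2\zeta}{k}\Big)^k.
\]
By the second moment method,
\begin{equation}\label{eq:overlap}
\PP[Z\ge k]\ge\Big(\frac{\zeta}{16e^4k}\Big)^k.
\end{equation}
Given supports with $Z\ge k$, we have $\ip{a_1}{a'_1}\ge k/s$ with probability at least $2^{-k-1}$. Indeed, it suffices that $k$ specified products of signs are positive and the others have a nonnegative sum.

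\paragraph{Case 1.}
Let $\theta=\tau_1$ and $w=w_\theta$. By \eqref{eq:w}, $\zeta\le w^{-2}$. Apply \eqref{eq:second} to the supports, calling two supports related if they intersect. By \eqref{eq:overlap} with $k=1$, some summand of $Y_w$ intersects some summand of $Y'_w$ with probability $\Omega(w^2\zeta)$. Given the supports, a fixed such pair has inner product at least $1/s\ge\theta$ with probability at least $1/4$. By \eqref{eq:pad},
\[
\PP\big[\ip{Y_w}{Y'_w}\ge\theta\big]\gtrsim w^2\zeta\gtrsim\frac{w^2}{m\theta^2}.
\]
Now \eqref{eq:tail1} with $j=0$ gives $1\lesssim\mu\delta+e^{-L}\le c+1/C$, a contradiction.

\paragraph{Case 2.}
By \eqref{eq:q}, we may take $k=q$ in \eqref{eq:overlap}. This gives
\[
\PP\big[\ip{a_1}{a'_1}\ge\tau_q\big]\ge\Big(\frac{\zeta}{3500q}\Big)^q\ge\big(7000\Lambda Le^L\big)^{-q}.
\]
For large $\Lambda$, this exceeds $e^{-\Lambda'qL}$ for all $L\ge1$, contradicting \eqref{eq:tail2} with $j=0$.\qed

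\section{Proof of Lemma~\ref{lem:mixed}}\label{app:mixed}
We use the Fuk--Nagaev inequality with fourth moments.

\begin{lemma}[{\cite{FN}, \cite[Corollary~1.8]{Nagaev}}]\label{lem:FN}
There are absolute constants $C_0,c_0>0$ such that, for all independent mean-zero random variables $X_k$ with finite fourth moments and all $t>0$,
\[
\PP\Big[\Big|\sum_kX_k\Big|\ge t\Big]\le\frac{C_0}{t^4}\sum_k\E X_k^4+2\exp\Big(-\frac{c_0t^2}{\sum_k\E X_k^2}\Big).
\]
\end{lemma}

Condition on the sparsity $d$, and let $B=\lfloor m/d\rfloor\ge m/(2d)$ be the block size. Let $g_k(i)$ and $\sigma_{k,i}$ be the row and the sign of column $i$ in block $k$. Then
\[
\norm{Ax}^2-1=\sum_{k=1}^d\sum_{i<j}\gamma_{ij}\,\sigma_{k,i}\sigma_{k,j}\,\mathbf 1[g_k(i)=g_k(j)],\qquad\gamma_{ij}=\frac{2x_ix_j}{d},
\]
and $\sum_{i<j}\gamma_{ij}^2\le2/d^2$. Call the pair $i<j$ \emph{large} if $|\gamma_{ij}|>\eps$, and \emph{small} otherwise. A given pair collides in some block with probability at most $d/B\le2d^2/m$. If no large pair collides, the error equals $\sum_kX_k$, where $X_k$ is the contribution of the small pairs in block $k$.

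The $X_k$ are independent and have mean zero, and
\[
\sum_k\E X_k^2\le\frac dB\cdot\frac2{d^2}\le\frac4m.
\]
A term in the expansion of $\E X_k^4$ vanishes unless its four pairs form a multigraph in which all degrees are even. The possibilities are one edge taken four times, two distinct edges taken twice each, and a $4$-cycle. The required collisions have probability $B^{-1}$, $B^{-2}$ and $B^{-3}$, respectively. Since $\norm x=1$, the coefficients of the last two kinds sum to $O(d^{-4})$. Thus
\[
\sum_k\E X_k^4\lesssim\frac dB\sum_{\text{small}}\gamma_{ij}^4+\frac{1}{d^3B^2}\lesssim\frac{d^2}{m}\sum_{\text{small}}\gamma_{ij}^4+\frac1{dm^2}.
\]
Put $y_{ij}=2|x_ix_j|/\eps$, so that a pair is large exactly when $y_{ij}>d$. A union bound over the large pairs, together with Lemma~\ref{lem:FN}, gives
\begin{equation}\label{eq:givend}
\PP\big[\,|\norm{Ax}^2-1|>\eps\bigm|d\,\big]\lesssim\frac1m\sum_{i<j}\min\Big(d^2,\frac{y_{ij}^4}{d^2}\Big)+\frac1{d\mu^2}+e^{-c_0\mu/4}.
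\end{equation}
As $d$ ranges over the powers of two, we have $\sum_d\min(d^2,y^4/d^2)\le\frac83y^2$ for every $y\ge0$, and $\sum_d1/d\le2$. Also $\sum_{i<j}y_{ij}^2\le2/\eps^2$. The sparsity is uniform over $J=\lfloor\log_2s\rfloor+1\gtrsim\ln2s$ values. Averaging \eqref{eq:givend} over them and using $\mu\ge1$ gives
\[
\PP\big[\,|\norm{Ax}^2-1|>\eps\,\big]\lesssim\frac1{J\mu}+\frac1{J\mu^2}+e^{-c_0\mu/4}\lesssim\frac1{\mu\ln2s}+e^{-c_0\mu/4},
\]
which is the claimed bound.\qed

\end{document}
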